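# Communication Complexity of Rounding $X_1-X_2$ to a Lattice: $\log_2(n/\ln n)+o(1)$ Bits per Dimension for Thin Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaishampayan showed that two nodes need exactly four bits on average to compare two independent uniform numbers, a step in the planar nearest lattice point problem. This is the one-dimensional case of a more general problem. The nodes hold independent vectors, each uniform on a translate of the Voronoi cell of a lattice $\Lambda\subset\mathbb R^n$, and both must find the lattice point nearest to their difference. We show that no constant can replace the four bits per dimension for all lattices. If $\Lambda$ has covering density $n^{1+o(1)}$, as the thinnest lattice coverings do, the zero-error interactive cost is $\log_2(n/\ln n)+o(1)$ bits per dimension, with or without block coding. No lattice needs more than $\log_2 n+O(1)$. For the same thin coverings, a fixed error probability $\varepsilon\in(0,1)$ lowers the cost to $\frac12(1-\varepsilon+o(1))\log_2 n$ bits per dimension. As an application, we construct lattices in $\mathbb R^{2n}$ for which two nodes need $n\log_2\frac{n}{2\ln n}+o(n)$ bits to refine a block Babai partition to the Voronoi partition, for uniform inputs.

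## I. Introduction

In two-party function computation [1], each node sees one argument of a function, and the nodes exchange messages until both know its value. For random arguments, the quantity of interest is the least average amount of communication. One may solve a single instance, or solve $k$ independent instances together and divide the cost by $k$.

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice, $Q(x)$ the lattice point nearest to $x$, and $\mathcal V$ the Voronoi cell of the origin. The covering radius $\mu$ is the largest norm of a point of $\mathcal V$. The covering density $\Theta$ is the volume of a ball of radius $\mu$ divided by the volume of $\mathcal V$.

Vaishampayan and Bollauf [2] showed that two nodes, each holding one coordinate, can find the nearest point of a planar lattice at finite average cost. Their protocol ends by comparing two independent uniform numbers. Vaishampayan [3] proved that the single-shot cost of this comparison is exactly four bits. We ask how far such a constant cost persists when the two nodes hold vectors.

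**Problem $\Pi(\Lambda)$.** Fix offsets $t_1,t_2\in\mathbb R^n$. Node $i$ observes $X_i$, uniform on $\mathcal V+t_i$, and $X_1,X_2$ are independent. Both nodes must determine $Q(X_1-X_2)$.

Let $R(\Lambda)$ be the infimum of the transcript entropy over zero-error protocols with any number of rounds. For $\Lambda=\mathbb Z$, $t_1=1/2$ and $t_2=0$, the nodes must compare $X_1$ with $X_2+1/2$. This is the problem of [3], so $R(\mathbb Z)=4$. With these offsets in each coordinate, $R(\mathbb Z^n)\le4n$.

For every lattice, the answer to $\Pi(\Lambda)$ can be written with $2n$ bits. Our main result is that, nevertheless,
$$R(\Lambda)=n\log_2\frac{n}{\ln n}+o(n)\qquad\text{whenever }\Theta=n^{1+o(1)},$$
for all offsets. Every lattice satisfies $R(\Lambda)\le n\log_2n+8n+8$, so thin coverings are the hardest lattices to leading order.

The factor $\ln n$ has different origins in the two bounds. In the converse it is $\ln\Theta$, which measures the room between a typical point of $\mathcal V$ and the covering sphere. In the protocol it is the logarithm of the number of candidate lattice points that the nodes can exchange with $o(n)$ bits.

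Sec. II reviews related work, and Sec. III gives the protocols. Sec. IV relates protocols to rectangular partitions. Sec. V contains the converses, the main theorem and the application. Sec. VI concludes.

## II. Previous Work

The closest earlier work is [3], from which we take the strategy of bounding the entropy of a rectangular partition. Its majorization and self-similarity arguments concern a triangle in the plane. Planar protocols appear in [2], [4], and the distributed computation of the Babai point in $n$ dimensions is treated in [5]. Li and El Gamal [6] bound the entropy of dyadic partitions of convex sets, and our Theorem 1 uses the same idea of refining until a cell fits. In these works each node holds one scalar.

For two nodes holding vectors, the gap-Hamming problem needs linearly many bits [7]. Lower bounds for high-precision inner products are proved in [8] using the spherical Radon transform. We know of no earlier two-node converse for the nearest lattice point problem in the model of [2]–[4] that is superlinear in the dimension.

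Coxeter, Few and Rogers [9] proved that $\Theta\ge cn$ for an absolute constant $c>0$. Rogers [10] showed that there are lattices with $\Theta\le n(\ln n)^{O(1)}$ in all large dimensions; see [11] for recent improvements. Thus the thinnest lattice coverings have $\Theta=n^{1+o(1)}$. Our zero-error converse rests on Fathi's transport form [12] of the functional Blaschke–Santaló inequality. Our protocol uses dithered quantization [13] and the threshold rule of distributed top-$k$ search [14], [15].

## III. The List-Exchange Protocol

We write $\log$ for $\log_2$, $|S|$ for the volume of a set (or the size of a finite set), and $\mathbb B(\rho)$ for the centered ball of radius $\rho$. Put $\omega_n=|\mathbb B(1)|$. The letter $C$ denotes absolute constants. All bounds are uniform in the offsets. We scale $\Lambda$ so that $|\mathcal V|=|\mathbb B(\sqrt n)|$, which gives $\mu^2=n\Theta^{2/n}$. Let
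$$Z=X_1-X_2,\qquad v(z)=\frac{|\mathbb B(\|z-Q(z)\|)|}{|\mathcal V|}.$$
The vector $Z$ is uniform modulo $\Lambda$, and remains so when an independent vector is added to it. We use four standard facts.

- **(F1)** A translate of $s\mathcal V$ contains at most $(s/\delta+1)^n$ points of $\delta\Lambda$, since their cells lie in a translate of $(s+\delta)\mathcal V$. In particular $Q(Z)\in t_1-t_2+3\mathcal V$ takes at most $4^n$ values.
- **(F2)** If $Y$ is uniform modulo $\Lambda$, then $Y-Q(Y)$ is uniform on $\mathcal V$, and the expected number of $\lambda\in\Lambda$ with $Y-\lambda\in S$ is $|S|/|\mathcal V|$. For $S=\mathbb B(\sqrt{n+2s})$ this is at most $e^s$.
- **(F3)** The fraction of $\mathbb B(\rho)$ on which $|\langle y,u\rangle|>s$ is at most $2\exp(-ns^2/(2\rho^2\|u\|^2))$, by the spherical cap bound [16, Lemma 2.2].
- **(F4)** Stirling's formula gives $(2\pi e/n)^n/(5n)\le\omega_n^2\le(2\pi e/n)^n$. Also $\omega_{n-1}\le\sqrt n\,\omega_n$, so $\omega_{n-1}\rho^{n-1}\le|\mathbb B(\rho)|$ for $\rho\ge\sqrt n$.

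### A. A Protocol for Every Lattice

**Theorem 1.** For every lattice, $R(\Lambda)\le n\log n+8n+8$.

*Proof.* Start with $\hat x=t_1$ and put $\delta_j=2^{-j}/n$. In round $j=0,1,\dots$, node 1 sends the point of $\delta_j\Lambda$ nearest to $X_1-\hat x$, and both nodes add it to $\hat x$. Afterwards $X_1-\hat x\in\delta_j\mathcal V$. By (F1), the message has at most $(n+2)^n$ values in round 0 and at most $4^n$ values in later rounds.

Node 2 replies with one bit saying whether $\hat x-X_2+\delta_j\mathcal V$, which contains $Z$, lies in the interior of a single Voronoi cell. If it does, node 2 names that cell with $2n$ bits and the protocol stops. If $J$ is the last round, the number of bits sent is at most
$$n\log n+2n+5+(2n+1)J.\tag{1}$$

The tested set lies in $Z+2\delta_j\mathcal V$. So $J\le j$ whenever $2\delta_j<1$ and $Z-Q(Z)$ is interior to $(1-2\delta_j)\mathcal V$. By (F2),
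$$\Pr(J>j)\le\min(1,2n\delta_j)=\min(1,2^{1-j}).$$
Hence $\mathbb EJ\le3$ and $\mathbb EJ^2\le C$. $\square$

### B. Typical Distance to a Lattice

Always $v(Z)\le\Theta$. The better protocol needs the fact that $v(Z)$ is usually smaller by a factor of almost $n$. As in [9], we work in one Delaunay simplex at a time.

**Lemma 1.** For every lattice of dimension $n\ge3$ and every $t\ge1$,
$$\Pr\big(v(Z)>t\Theta/n\big)\le C\,t^{-1/6}\ln^4n.$$

*Proof.* The claim is trivial unless $e\le t<n$. Write
$$t=n^\eta,\qquad x=(1-\eta)\ln n,\qquad c=2x+1.$$
Then $1/\eta\le\ln n$ and $c\le3\ln n$. A point $z$ whose squared distance to $\Lambda$ is at most $\mu^2(1-2x/n)$ has $v(z)\le\Theta e^{-x}=t\Theta/n$.

Triangulate the Delaunay cells periodically, without adding vertices. This tiles space by simplices, each with its vertices in $\Lambda$ and on a sphere of radius at most $\mu$. After translating and rescaling, it suffices to take a simplex $S$ whose vertices $u_0,\dots,u_n$ are unit vectors and to bound $P(K)$. Here $P$ is the uniform distribution on $S$ and
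$$D_j(z)=\|z-u_j\|^2,\qquad K=\{z\in S:\ D_k(z)>1-2x/n\text{ for all }k\}.$$
Put $K_j=\{z\in K: D_j(z)\le1+1/n\}$. The barycentric coordinates $w_j$ of $z$ satisfy
$$\sum_jw_jD_j(z)=1-\|z\|^2.\tag{2}$$

*Reduction to the sets $K_j$.* For $z\in K$, let $W$ be the sum of $w_j$ over those $j$ with $z\in K_j$. By (2),
$$0\ge\sum_jw_j(D_j-1)\ge-\frac{2x}{n}W+\frac{1-W}{n},$$
so $W\ge1/c$. Since $P(w_j>s)\le e^{-ns}$, all $w_j$ are at most $3\ln n/n$ outside a set of probability $2/n^2$. Outside that set, each point of $K$ lies in at least $n/(9\ln^2n)$ of the sets $K_j$. Therefore
$$P(K)\le\frac2{n^2}+\frac{9\ln^2n}{n}\sum_jP(K_j).\tag{3}$$
Call $k$ a neighbor of $j$ if $\langle u_j,u_k\rangle>\eta/2$. Let $d_j$ be the number of neighbors of $j$, including $j$ itself.

*Vertices with many neighbors.* On $K$, (2) gives $\|z\|^2<2x/n$. Since $2\langle z,u_j\rangle=1+\|z\|^2-D_j(z)$, we have $|\langle z,u_j\rangle|\le c/n$ on $K_j$. On the other hand, the second moments of the barycentric coordinates give
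$$\int\langle z,u_j\rangle^2\,dP=\frac{\sum_k\langle u_j,u_k\rangle^2+\big(\sum_k\langle u_j,u_k\rangle\big)^2}{(n+1)(n+2)}\ge\frac{\eta^2d_j}{4(n+2)^2}.$$
For a log-concave probability measure $P$ and a linear function $\ell$, the Carbery–Wright inequality [17] states that $P(|\ell|\le s)\le Cs/\|\ell\|_{L^2(P)}$. Thus
$$P(K_j)\le C\,d_j^{-1/2}\ln^2n.\tag{4}$$

*Vertices with few neighbors.* Let $\theta=c/(n(2-\eta))$ and $T_j(z)=(z+\theta u_j)/(1+\theta)$. The map $T_j$ sends $S$ into itself and multiplies volumes by at least $e^{-n\theta}$.

Suppose $T_j(z)=T_k(z')$ with $z\in K_j$ and $z'\in K_k$. Then $z'-z=\theta(u_j-u_k)$. The linear function $D_k-D_j=2\langle\cdot\,,u_j-u_k\rangle$ exceeds $-c/n$ at $z$ and is less than $c/n$ at $z'$. Hence
$$4\theta\,(1-\langle u_j,u_k\rangle)<2c/n,$$
which says that $k$ is a neighbor of $j$.

So the sets $T_j(K_j)$ with $d_j\le d$ cover each point of $S$ at most $d$ times. Since $1-\eta\le(1-\eta/2)^2$, we have $n\theta\le(1-\eta/2)\ln n+1$. It follows that
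$$\sum_{j:\,d_j\le d}P(K_j)\le d\,e^{n\theta}\le e\,d\,n\,t^{-1/2}.\tag{5}$$
Take $d=t^{1/3}$, use (4) for the remaining vertices, and substitute in (3). $\square$

### C. Exchanging Lists

In the next protocol both nodes first describe their inputs approximately. Each can then compute a private point, and $Z$ is the midpoint of these two points. A lattice point close to $Z$ must be close to one of them.

**Theorem 2.** Let $n$ be sufficiently large and $\Theta\le n^3$. Suppose that $1\le v_0\le n^{3/4}$ and $\Pr(v(Z)>v_0)\le1/\ln^2n$. Then
$$R(\Lambda)\le n\log\frac nL+O\Big(\frac n{\ln n}\Big),\qquad\text{where }L=\ln\frac{n}{v_0\ln^2n}.$$

*Proof.* Note that $1\le L\le\ln n-1$. Put
$$\delta=\sqrt{L/n},\qquad\tau=n+2\ln v_0+2L+4,\qquad\xi=n^{-9}.$$
The nodes share independent dithers $W_1,W_2$, uniform on $\delta\mathcal V$. We remove this randomness at the end.

*Step 1.* Node $i$ sends the point $q_i$ of $\delta\Lambda$ nearest to $X_i+W_i$. Both nodes compute $\hat X_i=q_i-W_i$ and $\hat Z=\hat X_1-\hat X_2$.

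Given the inputs, the errors $E_i=X_i-\hat X_i$ are independent and uniform on $\delta\mathcal V$. So $X_1,X_2,E_1,E_2$ are independent. Also $\|E_i\|^2\le\delta^2\mu^2\le L+1/4\le\ln n$. Node $i$ knows the point $P_i$, where
$$P_1=\hat Z+2E_1=Z+(E_1+E_2),\qquad P_2=\hat Z-2E_2=Z-(E_1+E_2).$$
With $f_i(\lambda)=\|P_i-\lambda\|^2$, the parallelogram law gives
$$f_1(\lambda)+f_2(\lambda)=2\|Z-\lambda\|^2+2\|E_1+E_2\|^2.\tag{6}$$
Thus $Q(Z)$ minimizes $f_1+f_2$.

*Step 2.* Both nodes know the set $\mathcal C$ below, and node $i$ knows the list $\mathcal L_i$:
$$\mathcal C=\{\lambda\in\Lambda:\|\hat Z-\lambda\|^2\le\tau+16\ln n\},\qquad\mathcal L_i=\{\lambda\in\Lambda:f_i(\lambda)\le\tau\}.$$
Each node sends one bit saying whether its list lies in $\mathcal C$. If either does not, or if $|\mathcal C|>n^{10}$, they go to Step 4. Otherwise they exchange their lists, naming each element by its index in $\mathcal C$.

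*Step 3.* For each $\lambda\in\mathcal L_1\cup\mathcal L_2$, node $i$ sends $f_i(\lambda)$ rounded down to a multiple of $\xi$. Let $F(\lambda)$ be the sum of the two rounded values. The nodes output a listed point $\lambda_0$ and stop if
$$F(\lambda_0)+2\xi\le2\tau\quad\text{and}\quad F(\lambda_0)+2\xi\le F(\lambda)\ \text{ for every other listed }\lambda.$$

*Step 4.* If there is no output yet, the nodes run the protocol of Theorem 1.

*Correctness.* Listed points satisfy $F\le f_1+f_2<F+2\xi$, and unlisted points satisfy $f_1+f_2>2\tau$. A point output in Step 3 is therefore the unique minimizer of (6). This holds for all values of the dithers.

*Cost of Steps 1–3.* By (F1), Step 1 uses at most
$$2\lceil n\log(1/\delta+2)\rceil=n\log(n/L)+O(\sqrt{n\ln n})$$
bits. Since $f_i\le2n$ on $\mathcal C$, Steps 2 and 3 use $O(\log n)$ bits per list element and $O(1)$ further bits. By (F2),
$$\mathbb E|\mathcal L_i|=|\mathbb B(\sqrt\tau)|/|\mathcal V|\le e^2v_0e^L=e^2n/\ln^2n.\tag{7}$$
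These two steps therefore cost $O(n/\ln n)$ bits on average.

*Probability of Step 4.* Consider five events.

(a) $|\mathcal C|\le n^{10}$. By (F2), $\mathbb E|\mathcal C|\le n^9$, so this fails with probability at most $1/n$.

(b) $\mathcal L_1\cup\mathcal L_2\subset\mathcal C$. If $\lambda\in\mathcal L_i\setminus\mathcal C$, then $y=P_i-\lambda$ lies in $\mathbb B(\sqrt\tau)$ and satisfies $|\langle y,E_i\rangle|>3\ln n$. By (F3) and $\tau\le2n$, such $y$ fill at most a fraction $2n^{-2}$ of that ball. Given $E_1,E_2$, the point $P_i$ is uniform modulo $\Lambda$. So (F2) and (7) bound the failure probability by $O(1/n)$.

(c) $\|E_1+E_2\|^2\le2L+1$. This holds if $\langle E_1,E_2\rangle\le1/4$. The density of $E_1$ is at most $\Theta$ times the uniform density on $\mathbb B(\delta\mu)$. By (F3), the failure probability is at most $2\Theta\exp(-n/(32\ln^2n))=O(1/n)$.

(d) $v(Z)\le v_0$. This fails with probability at most $1/\ln^2n$. It implies $\|Z-Q(Z)\|^2\le nv_0^{2/n}\le n+2\ln v_0+1$.

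(e) $Z-Q(Z)\in(1-n^{-2})\mathcal V$. This fails with probability at most $1/n$.

Suppose all five hold, and write $\lambda^*=Q(Z)$. By (a) and (b), Step 3 is reached. By (c), (d) and (6),
$$f_1(\lambda^*)+f_2(\lambda^*)\le2\tau-4.$$
So $\lambda^*$ is listed and passes the first test.

For nonzero $u\in\Lambda$, the cell $\mathcal V$ lies in $\mathbb B(\mu)$ and in a slab of width $\|u\|$. By (F4), $|\mathcal V|\le\|u\|\,|\mathbb B(\mu)|$, so $\|u\|\ge1/\Theta\ge n^{-3}$. Now (e) gives
$$\|Z-\lambda^*-u\|^2-\|Z-\lambda^*\|^2=\|u\|^2-2\langle Z-\lambda^*,u\rangle\ge n^{-2}\|u\|^2\ge2\xi.$$
By (6), $f_1+f_2$ is larger by at least $4\xi$ at every other lattice point. So $\lambda^*$ passes the second test too.

Step 4 is thus reached with probability $p=O(1/\ln^2n)$. By (1) and the Cauchy–Schwarz inequality, its average cost is at most
$$p\,(n\log n+2n+5)+(2n+1)\sqrt{p\,\mathbb EJ^2}=O(n/\ln n).$$
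Finally, fix dithers for which the expected number of bits is at most its average. $\square$

## IV. Protocols and Rectangular Partitions

We use the model of [3]. The nodes alternate in sending messages from countable alphabets. Each message is a measurable function of the sender's input and the earlier messages, and the protocol stops almost surely.

The inputs that produce a given transcript form a *rectangle* $A_1\times A_2$, where $A_1$ and $A_2$ may be arbitrary measurable sets. These rectangles partition the input space up to a null set. If $p_j$ is the probability of the $j$th rectangle, the transcript entropy is
$$H=\sum_jp_j\log\frac1{p_j},\qquad p_j=\frac{|A_{1j}|\,|A_{2j}|}{|\mathcal V|^2}.\tag{8}$$
For independent inputs, $H$ equals the sum rate [3, Cor. 1]. It is at most the expected number of bits sent with prefix-free messages. Sec. III bounded that expected number from above, and Sec. V bounds $H$ from below, so our results hold for both measures of cost.

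On a rectangle of a zero-error protocol, $Q(x_1-x_2)$ agrees almost everywhere with a function of $x_1$ and also with a function of $x_2$. It is therefore almost everywhere equal to a constant $\lambda_j$, and
$$\|x_1-x_2-\lambda_j\|\le\mu\quad\text{for almost all }(x_1,x_2)\in A_{1j}\times A_{2j}.\tag{9}$$

When errors are allowed, each transcript carries an output $\lambda_j$. Let $R_\varepsilon(\Lambda)$ be the infimum of $H$ over protocols whose output differs from $Q(Z)$ with probability at most $\varepsilon$.

**Remark 1.** The converses below also bound the expected length of randomized protocols. Fix the coins, apply the converse, and average. The bound (13) for protocols with errors permits this because it is affine in the error probability.

## V. Single-Shot and Block Converses

For a rectangle satisfying (9) with constant $\lambda$, define its *slack* as
$$\Delta=\mu^2-\mathbb E\|Y_1-Y_2-\lambda\|^2,$$
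where $Y_1,Y_2$ are independent and uniform on $A_1,A_2$. We need to know how large a rectangle of given slack can be.

**Example 1.** Let $A_1=A_2=\mathbb B(\mu/2)$ and $\lambda=0$. Then $\Delta=\frac{\mu^2}2\big(1+\frac2{n+2}\big)$, and (F4) gives
$$|A_1||A_2|\ge\frac1{5e^2n}\Big(\frac{\pi e\Delta}n\Big)^n.$$
The next lemma shows that this is optimal up to the factor $5e^2n$.

### A. Lower Bound for $\Pi(\Lambda)$

We use Fathi's inequality [12, Thm. 1.1 and eq. (2)] in the following form. If $U_1,U_2$ are bounded, centered random vectors in $\mathbb R^n$ with finite differential entropies $h(U_i)$, in nats, then some coupling of them satisfies
$$\mathbb E\langle U_1,U_2\rangle\ge h(U_1)+h(U_2)-n\ln2\pi.\tag{10}$$

**Lemma 2.** A bounded rectangle of positive volume that satisfies (9) has $|A_1||A_2|\le(\pi e\Delta/n)^n$.

*Proof.* The set on which the inequality in (9) fails is open and is null for the law of $(Y_1,Y_2)$. It therefore misses the product of the two supports. So $\|Y_1-Y_2-\lambda\|\le\mu$ almost surely under *every* coupling of $Y_1$ and $Y_2$.

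For $s>0$, apply (10) to $U_1=s(Y_1-\mathbb EY_1)$ and $U_2=-(Y_2-\mathbb EY_2)$. Under the resulting coupling,
$$\mu^2\ge\mathbb E\|Y_1-Y_2-\lambda\|^2=\mu^2-\Delta+\frac2s\,\mathbb E\langle U_1,U_2\rangle.$$
Since $h(U_1)+h(U_2)=\ln(|A_1||A_2|)+n\ln s$, we obtain
$$\ln(|A_1||A_2|)\le\frac{s\Delta}2+n\ln\frac{2\pi}s.$$
Letting $s\to\infty$ shows that $\Delta>0$. Now take $s=2n/\Delta$. $\square$

Solving $k$ independent instances of $\Pi(\Lambda)$ together is the problem $\Pi(\Lambda^k)$, where $\Lambda^k\subset\mathbb R^{nk}$ is the Cartesian power. Let $\sigma^2$ be the mean of $\|z\|^2$ over $\mathcal V$.

**Theorem 3.** For every lattice and every $k\ge1$,
$$\frac{R(\Lambda^k)}k\ \ge\ n\log\frac{n\,|\mathcal V|^{2/n}}{\pi e\,(\mu^2-\sigma^2)}\ \ge\ n\log\frac n{1+\ln\Theta}-\log(5n\Theta^2).$$

*Proof.* First let $k=1$, and let $\Delta_j$ be the slack of the $j$th rectangle. Given the transcript, the inputs are independent and uniform on the two sides of the rectangle. Since $Z-Q(Z)$ is uniform on $\mathcal V$,
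$$\sum_jp_j\Delta_j=\mu^2-\sigma^2.$$
By (8), Lemma 2 and Jensen's inequality,
$$H\ge2\log|\mathcal V|-n\sum_jp_j\log\frac{\pi e\Delta_j}n\ge2\log|\mathcal V|-n\log\frac{\pi e(\mu^2-\sigma^2)}n.$$
This is the first inequality, and its proof did not use the scaling of $\Lambda$. Passing to $\Lambda^k$ multiplies each of $n$, $\log|\mathcal V|$, $\mu^2$ and $\sigma^2$ by $k$. It therefore multiplies the bound by $k$.

A centered ball has the least second moment among sets of its volume, so $\sigma^2\ge n^2/(n+2)\ge n-2$. Using $e^y-1\le ye^y$, we get
$$\mu^2-\sigma^2\le n(\Theta^{2/n}-1)+2\le2(1+\ln\Theta)\,\Theta^{2/n}.$$
By (F4), $|\mathcal V|^2\ge(2\pi e)^n/(5n)$. The second inequality follows. $\square$

We can now prove the main result.

**Theorem 4.** Let $n$ be sufficiently large and $\Theta\le n^{3/2}$. Then, uniformly in $k\ge1$,
$$\log\frac n{\ln\Theta}-O\Big(\frac1{\ln n}\Big)\ \le\ \frac{R(\Lambda^k)}{kn}\ \le\ \log\frac n{\ln(n^2/\Theta)}+O\Big(\frac{\ln\ln n}{\ln n}\Big).$$
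In particular, for lattices with $\Theta=n^{1+o(1)}$, the zero-error cost is $\log(n/\ln n)+o(1)$ bits per dimension at every block length.

*Proof.* The lower bound follows from Theorem 3 and the bound $\Theta\ge cn$ of [9]. For the upper bound, put
$$v_0=\frac{\Theta}{n}\,(\ln n)^{37}.\tag{11}$$
For large $n$ we have $1\le v_0\le n^{3/4}$, and Lemma 1 gives $\Pr(v(Z)>v_0)\le1/\ln^2n$. Apply Theorem 2, with $L=\ln(n^2/\Theta)-39\ln\ln n$, to each of the $k$ instances. $\square$

By Theorem 1 and the existence of thin coverings [10], it follows that $\sup_\Lambda R(\Lambda)=(1+o(1))\,n\log n$. Random lattices also have this cost.

**Corollary 1.** For a Haar-random lattice of fixed determinant, with probability tending to one,
$$\log\frac n{\ln n}-1-o(1)\ \le\ \frac{R(\Lambda)}n\ \le\ \log\frac n{\ln n}+o(1).$$

*Proof.* By [18, Thm. 1.2], $\Theta\le n^2\ln n$ with probability tending to one. Theorem 3 then gives the lower bound.

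The Rogers–Schmidt estimate [18, Thm. 2.3] says that, for some absolute $c>0$ and all $v_0\le cn$, the average of $\Pr(v(Z)>v_0)$ over lattices is $e^{-v_0}+O(e^{-cn})$. Take $v_0=\ln n$. By Markov's inequality, Theorem 2 applies with probability tending to one, and it gives the upper bound. $\square$

### B. Application to the Nearest Lattice Point Problem

Let $G$ be a generator matrix of $\Lambda$. Let $\Gamma\subset\mathbb R^{2n}$ be generated by the columns of
$$\begin{pmatrix}G&G/2\\0&G/2\end{pmatrix}.$$
Node 1 holds the first $n$ coordinates $x_1$ of a point, and node 2 holds the last $n$ coordinates $x_2$. In the block form of Babai's procedure, node 2 rounds $x_2$ to a point $y_2\in\Lambda/2$, and node 1 then rounds $x_1$ to $y_2+\Lambda$. The resulting *block Babai cell* of the origin is $\mathcal V\times\frac12\mathcal V$. As in [2], [3], we ask for the cost of passing from this cell to the true nearest point.

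**Corollary 2.** Suppose $\Lambda$ has $\Theta=n^{1+o(1)}$ and $(X_1,X_2)$ is uniform on $\mathcal V\times\frac12\mathcal V$. The zero-error cost of finding the nearest point of $\Gamma$ at both nodes is
$$n\log\frac n{2\ln n}+o(n).$$

*Proof.* A point $(y_1,y_2)$ lies in $\Gamma$ exactly when $u=y_1-y_2$ and $w=y_1+y_2$ both lie in $\Lambda$. Its squared distance from $(x_1,x_2)$ is
$$\tfrac12\|x_1-x_2-u\|^2+\tfrac12\|x_1+x_2-w\|^2.$$
The task is therefore to find both $Q(X_1-X_2)$ and $Q(X_1+X_2)$. Each of $X_1\pm X_2$ is uniform modulo $\Lambda$, because $X_1$ is.

For the converse, the proof of Theorem 3 applies with $2^{-n}|\mathcal V|^2$ in place of $|\mathcal V|^2$ in (8). This lowers the bound by $n$ bits.

For the protocol, take $v_0$ from (11) and run Step 1 of Theorem 2 once. The message of node 2 now has at most $(1/(2\delta)+2)^n$ values, which saves $n-o(n)$ bits. Then run Steps 2–4 twice, the second time with $X_2$, $\hat X_2$ and $E_2$ negated. Their analysis used only that $X_2$ lies in a known translate of $\mathcal V$ and is independent of $X_1,E_1,E_2$. So each run costs $o(n)$ bits. $\square$

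**Remark 2.** If $G$ is upper triangular, the same lower bound holds for inputs uniform on the ordinary Babai cell of $\Gamma$. That cell is $\mathcal B\times\frac12\mathcal B$, where the box $\mathcal B$ is a fundamental domain of $\Lambda$, and the converse uses nothing more.

### C. Protocols with Errors

Lemma 2 uses couplings that may be singular with respect to the input distribution, so it gives nothing once errors are allowed. The cost is nevertheless superlinear. The next proof adapts the device of taking $n+1$ points incident to a common hypersurface, familiar from estimates for the Radon transform [19].

**Lemma 3.** Let $A_1,A_2\subset\mathbb R^n$ be bounded sets of positive volume. Suppose that $\|a-b\|^2$ lies in a fixed interval of length $w$ on a fraction $\beta>0$ of $A_1\times A_2$. Then
$$\beta^{n+2}|A_1||A_2|\le(Cw/\sqrt n)^n.$$

*Proof.* We first show that independent uniform points $Y_1,\dots,Y_n$ of a bounded set $N$ of positive volume satisfy
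$$\mathbb E\ln|\det(Y_1,\dots,Y_n)|\ge\ln|N|+\frac n2\ln n-Cn.\tag{12}$$
By the rearrangement inequality in [20], for every $s$ the probability $\Pr(|\det|>s)$ does not increase when $N$ is replaced by the centered ball $\mathbb B(\rho)$ of the same volume. So it suffices to treat that ball.

Write $Y_j=\|Y_j\|\,g_j/\|g_j\|$ with independent standard Gaussian vectors $g_j$. Then $\mathbb E\ln\|Y_j\|=\ln\rho-1/n$ and $\mathbb E\ln\|g_j\|\le\frac12\ln n$. The variable $|\det(g_1,\dots,g_n)|$ is a product of chi variables with $1,\dots,n$ degrees of freedom, so its expected logarithm is at least $\frac12\ln n!-Cn$. The left side of (12) is thus at least $n\ln\rho-Cn$, and (F4) gives (12).

Let $I\subset A_1\times A_2$ be the set of pairs in the hypothesis, and put $N(b)=\{a:(a,b)\in I\}$. Draw $(a_0,b)$ uniformly from $I$. Then draw $a_1,\dots,a_n$ independently and uniformly from $N(b)$. Let $\nu=\mathbb E\ln|N(b)|$. Since $\mathbb E\,|N(b)|^{-1}\le|A_2|/|I|$, Jensen's inequality gives $\nu\ge\ln(\beta|A_1|)$. The tuple $(b,a_0,\dots,a_n)$ has density $|I|^{-1}|N(b)|^{-n}$, so its entropy is $\ln|I|+n\nu$.

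Let $D=|\det(a_1-a_0,\dots,a_n-a_0)|$. Given $a_0,\dots,a_n$, the inequalities $\big|\|a_j-b\|^2-\|a_0-b\|^2\big|\le w$ confine each $\langle a_j-a_0,b\rangle$ to an interval of length $w$. They therefore confine $b$ to a set of volume at most $w^n/D$. Hence $|A_1|^{-(n+1)}w^{-n}D$ integrates to at most one over the possible tuples. Nonnegativity of relative entropy gives
$$\ln|I|+n\nu\le(n+1)\ln|A_1|+n\ln w-\mathbb E\ln D.$$
Applying (12) to $N(b)-a_0$ gives $\mathbb E\ln D\ge\nu+\frac n2\ln n-Cn$. The lemma follows from $|I|=\beta|A_1||A_2|$ and $\nu\ge\ln(\beta|A_1|)$. $\square$

**Theorem 5.** Fix $\varepsilon\in(0,1)$. For lattices with $\Theta=n^{1+o(1)}$,
$$R_\varepsilon(\Lambda)=(1-\varepsilon+o(1))\,\frac n2\log n.$$

*Proof.* For the converse, consider the interval $[n-2\ln n,\ \mu^2]$, whose length is $w=O(\ln n)$. By (F2), it contains $\|Z-Q(Z)\|^2$ with probability at least $1-1/n$. Let $\beta_j$ be the fraction of the $j$th rectangle on which it contains $\|x_1-x_2-\lambda_j\|^2$. Then $\sum_jp_j\beta_j\ge1-\varepsilon-1/n$.

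Apply Lemma 3 to $A_{1j}$ and $A_{2j}+\lambda_j$. Since $|\mathcal V|\ge1$ and $\beta\log(1/\beta)\le1$,
$$\log\frac1{p_j}\ge\beta_j\log\frac1{p_j}\ge\beta_j\,n\log\frac{\sqrt n}{Cw}-(n+2).$$
This also holds when $\beta_j=0$. Averaging gives, for large $n$,
$$H\ge\Big(1-\varepsilon-\frac1n\Big)\,n\log\frac{\sqrt n}{Cw}-(n+2),\tag{13}$$
which is the required lower bound.

For the protocol, take $v_0=n^{o(1)}$ from (11) and put $\delta=1/(\mu v_0\ln n)$. Node 1 alone performs Step 1 of Theorem 2 with this $\delta$. Node 2 announces $Q(\hat X_1-X_2)=Q(Z-E_1)$. By (F1), this takes at most $n\log(1/\delta)+O(n)=(\frac12+o(1))\,n\log n$ bits.

Let $K=\mathcal V\cap\mathbb B(\rho)$, where $|\mathbb B(\rho)|=v_0|\mathcal V|$. The vector $Y=Z-Q(Z)$ is uniform on $\mathcal V$ and independent of $E_1$. The output is almost surely correct when $Y-E_1\in K$. Since $K$ is convex, integration along lines parallel to $E_1$ and (F4) give
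$$|K\setminus(K+E_1)|\le\|E_1\|\,\omega_{n-1}\rho^{n-1}\le\delta\mu v_0|\mathcal V|.$$
The error probability is therefore at most $\Pr(Y\notin K)+\delta\mu v_0\le2/\ln n$. Fix a dither that achieves this. Finally, let node 1 end the protocol after one bit, with an arbitrary output, on a set of inputs of probability $\varepsilon-2/\ln n$. $\square$

## VI. Summary and Conclusions

The four-bit comparison of [3] is the one-dimensional case of rounding a difference to a lattice. For lattices of covering density $n^{1+o(1)}$, the zero-error cost of this problem is $\log(n/\ln n)+o(1)$ bits per dimension, and block coding does not reduce it by more than $o(1)$. The converse bounds the volume of each rectangle by its slack inside the covering ball, and a list-exchange protocol meets the bound. For the same lattices, the single-shot cost remains of order $\log n$ per dimension at any fixed error probability below one.

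Two questions remain open. The largest zero-error cost per dimension over all lattices lies between $\log n-\log\ln n-o(1)$ and $\log n+8+o(1)$, and we do not know whether every lattice admits the $\log\ln n$ saving. Our converses also give no useful bound when $n=1$, so they do not determine how far block coding can lower the original four bits.
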